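# Three fixed pairings suffice for the randomized symmetric Gauss-Seidel method to match uniform pair sampling up to a constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** The randomized symmetric Gauss-Seidel (RSGS) method solves full-column-rank least squares problems by updating two columns at a time, taken from one fixed pairing. One pairing can be arbitrarily slower than uniform sampling from all pairs. We determine how many fixed pairings remove this loss. Every coefficient matrix with $n$ columns admits three pairings, depending on the matrix, whose uniform sampling attains a universal (very small) fraction of the convergence gap of all pairs. With $q$ pairings, $3\le q\le n$, the fraction $1-O(q^{-1/2})$ is attainable, and this order is optimal for $n\ge4q^{3/2}$. Two pairings can lose a factor of order $n^2$ under every selection rule. For blocks of any fixed size at least three, a number of partitions linear in $n$ can be necessary to keep the loss bounded. The positive results are existence theorems.

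**Keywords:** randomized symmetric Gauss-Seidel; linear least squares; column pairing; convergence gap; spectral sparsification

**Mathematics Subject Classification:** 65F10, 65F20, 05C50

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank, with $n\ge2$. We study the problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|_2, \tag{1.1}$$

whose solution is $x_*=A^\dagger b$. Throughout, the columns $A_1,\dots,A_n$ are scaled to unit length.

The randomized Gauss-Seidel method of Leventhal and Lewis [1] minimizes the residual along one random column at each step. Niu and Zheng [2] made the probability of column $i$ proportional to $|A_i^\top r_k|^2$, where $r_k=b-Ax_k$. Two-column methods [3, 4] minimize over a plane, and they may draw any of the $\binom n2$ pairs.

Our starting point is the RSGS method of Sha and Zhang [5]. It draws one index $i$ and minimizes over columns $i$ and $n-i+1$, so only the pairs of one involution are ever used. For even $n\ge4$, their bound reads

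$$\mathbb E\|x_{k+1}-x_*\|_{A^\top A}^2\le\Big(1-\frac{\lambda_{\min}(A^\top A)}{n-2}\Big)^k\Big(1-\frac{\lambda_{\min}(A^\top A)}{n}\Big)\|x_0-x_*\|_{A^\top A}^2. \tag{1.2}$$

This bound shows no benefit from nearly parallel columns, which is where a two-column step should gain most. In fact, every single pairing can be arbitrarily slower than uniform sampling from all pairs [6]. We therefore ask:

*How many fixed pairings are needed to be as fast as all pairs, up to a constant, for every matrix?*

The answer is three. Theorem 1 provides three pairings, chosen from $A$, that lose only an absolute constant under uniform sampling. The same pairings satisfy a one-step comparison under the residual-based probabilities of [5]. Theorem 2 shows that the constant tends to one as more pairings are allowed, uniformly in $A$ and in $n$, provided their number is at most $n$. The proofs rest on an identity that turns the progress of a two-column step into a difference quotient on a metric space. The phenomenon is special to pairs: it fails for every larger block size.

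Section 2 discusses earlier work. Section 3 defines the method and proves the two theorems. Section 4 gives examples that establish sharpness, and Section 5 concludes.

## 2. Related work

Tu et al. [6] compared one fixed partition with uniformly random blocks. On matrices with constant off-diagonal Gram entries, they showed that the ratio of the convergence gaps is unbounded. Mendler-Dünner and Lucchi [7] studied the same contrast for block-diagonal preconditioning. We use their test matrices, but we consider the intermediate case of a few fixed partitions.

Gower and Richtárik [8] expressed the rate of a block method through its expected projector. Rodomanov and Kropotov [9] computed this projector for volume sampling. Xie and Yang [10] recently refined the bounds for general fixed sampling distributions, and noted that a short list of candidate blocks permits useful precomputation. These works analyze or optimize a distribution. We instead compare a sparse list of blocks with the full list, for every matrix.

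Sparsification of sums of positive semidefinite matrices [11, 12] already reduces the full list to $O(n)$ weighted pairs. It controls neither the individual weights nor the number of pairs containing a given column. It also applies to triples, for which no bounded number of partitions suffices (Example 3). The new point here is that the geometry of pairs allows equal weights and at most three pairs per column.

Several ingredients come from elsewhere. Our rounding tool is the theorem of Kyng, Luh and Song [13], which strengthens the Kadison-Singer theorem of Marcus, Spielman and Srivastava [14]. Sampling by leverage is due to Spielman and Srivastava [15], and spectral rounding with side constraints was developed by Lau and Zhou [16]. Our reduction to degree three is in the spirit of the Euclidean spanners of Das and Heffernan [17], and its greedy step resembles the density nets of Chan, Dinitz and Gupta [18]. The weights in Lemma 8 come from $\ell_4$ Lewis weights; see [19].

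## 3. The randomized symmetric Gauss-Seidel method with several pairings

A *pairing* is an involution of $[n]=\{1,\dots,n\}$ with at most one fixed point. Fix pairings $\sigma=(\sigma_1,\dots,\sigma_q)$. Each iteration selects a block $S_k=\{i,\sigma_s(i)\}$ and sets

$$x_{k+1}=\operatorname{argmin}\big\{\|b-Ax\|_2:\ x-x_k\in\operatorname{span}\{\mathbf e_j:j\in S_k\}\big\}, \tag{3.1}$$

where $\mathbf e_j$ is the $j$-th coordinate vector. Given $s$, the index $i$ is drawn by one of two rules:

$$\text{(U)}\quad \mathbb P(i)=\frac1n,\qquad\qquad \text{(R)}\quad \mathbb P(i)=\frac{|A_i^\top r_k|^2+|A_{\sigma_s(i)}^\top r_k|^2}{2\|A^\top r_k\|_2^2}.$$

**Algorithm 1** RSGS with $q$ pairings

> **Input:** $A$, $b$, $x_0$ and $\sigma_1,\dots,\sigma_q$.
> **for** $k=0,1,2,\dots$ until the stopping test holds **do**
> 1. Draw $s\in[q]$ uniformly.
> 2. Draw $i\in[n]$ by (U) or (R), and put $S_k=\{i,\sigma_s(i)\}$.
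> 3. Compute $x_{k+1}$ from (3.1), and update the residual.
>
> **end for**

The method of [5] is the case $q=1$, $\sigma_1(i)=n-i+1$, with rule (R).

Let $P_S$ be the orthogonal projector onto the span of the columns indexed by $S$. We abbreviate $P_i=P_{ii}=P_{\{i\}}$ and $P_{ij}=P_{\{i,j\}}$. The error $y_k=A(x_*-x_k)$ satisfies $A^\top y_k=A^\top r_k$ and

$$y_{k+1}=(I-P_{S_k})y_k,\qquad \|y_{k+1}\|_2^2=\|y_k\|_2^2-\|P_{S_k}y_k\|_2^2 . \tag{3.2}$$

Suppose the blocks are drawn independently from a distribution $p$. Put $W_p=\sum_Sp_SP_S$. The *convergence gap* $\mu_p$ is the smallest eigenvalue of $W_p$ on $\operatorname{range}(A)$. It is known [6, 8] that

$$(1-\mu_p)^{2k}\le\sup_{y_0\ne0}\frac{\mathbb E\|y_k\|_2^2}{\|y_0\|_2^2}\le(1-\mu_p)^k. \tag{3.3}$$

The upper bound follows from (3.2). The lower bound follows from $\mathbb Ey_k=(I-W_p)^ky_0$ and Jensen's inequality. Thus the gap determines the worst-case number of iterations up to a factor of two.

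Rule (U) and uniform sampling from all pairs have the expected projectors

$$W_\sigma=\frac1{qn}\sum_{s=1}^q\sum_{i=1}^nP_{i\sigma_s(i)},\qquad W_{\rm all}=\binom n2^{-1}\sum_{i<j}P_{ij}.$$

We denote their gaps by $\mu_\sigma$ and $\mu_{\rm all}$. The comparison of these matrices needs several lemmas.

**Lemma 1.** *The numbers $d_{ij}=(1-(A_i^\top A_j)^2)^{1/2}$ form a metric on $[n]$. For $i\ne j$, we have $(P_i-P_j)^2=d_{ij}^2P_{ij}$, and hence*

$$\|P_{ij}y\|_2=\frac{\|P_iy-P_jy\|_2}{d_{ij}}\quad\text{for all }y. \tag{3.4}$$

*Proof.* Full column rank gives $d_{ij}>0$. The symmetric matrix $P_i-P_j$ vanishes on the orthogonal complement of the plane spanned by $A_i,A_j$. Its trace is zero and its squared Frobenius norm is $2d_{ij}^2$. Its eigenvalues on the plane are therefore $\pm d_{ij}$. This proves the identity and shows that $d_{ij}=\|P_i-P_j\|_2$, which is a metric. □

In view of Lemma 1, we work on an arbitrary finite metric space $(V,d)$. For a pair $e=\{i,j\}$ of length $d_e=d_{ij}$, a function $f:V\to\mathbb R$ and nonnegative pair weights $w$, define

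$$g_e(f)=\frac{(f_i-f_j)^2}{d_e^2},\qquad \mathcal E_w(f)=\sum_ew_eg_e(f).$$

For a multigraph $H$, the weights in $\mathcal E_H$ are the edge multiplicities. We call $w$ *$\theta$-bounded* if $\sum_{e\ni i}w_e\le\theta$ for every $i$. An inequality between energies means an inequality for all $f$. By summing over coordinates, it extends to vector-valued $f$.

Energies are unchanged by adding a constant to $f$. We may therefore fix $o\in V$ and assume $f_o=0$. Let $a_e$ be the vector $(\mathbf e_i-\mathbf e_j)/d_e$ with coordinate $o$ deleted. Then $\mathcal E_w$ has matrix $L_w=\sum_ew_ea_ea_e^\top$.

**Lemma 2** ([13, Theorem 1.4], for Bernoulli variables). *Given finitely many vectors $z_e$ and numbers $p_e\in[0,1]$, there is a set $F$ of indices such that*

$$\Big\|\sum_{e\in F}z_ez_e^\top-\sum_ep_ez_ez_e^\top\Big\|_2\le4\Big\|\sum_ep_e(1-p_e)\|z_e\|_2^2\,z_ez_e^\top\Big\|_2^{1/2}.$$

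When applying Lemma 2, we use the fact that the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.

**Lemma 3.** *Let $v\in V$, and let the points $j$ of a set $J\subset V\setminus\{v\}$ have nonnegative weights $\omega_j$ of total at most $\theta$. There is a tree $T$ on $J\cup\{v\}$, with degree at most one at $v$ and at most four elsewhere, such that*

$$\sum_{j\in J}\omega_jg_{vj}\le16\,\theta\,\mathcal E_T.$$

*Proof.* Assume $J\neq\emptyset$. For nonempty $B\subset J$, define a rooted tree $T(B)$ recursively. Its root is a point of $B$ nearest to $v$. If other points remain, list them in any order and choose a weighted median $u$. The sets $B^-$ and $B^+$ of points before and after $u$ each have at most half the weight of $B$. Attach to the root the leaf $u$ and the roots of $T(B^-)$ and $T(B^+)$, omitting empty sets.

Obtain $T$ by joining $v$ to the root of $T(J)$. Give this edge level zero, and let levels increase by one at each step down. The total weight below an edge of level $l$ is at most $2^{1-l}\theta$.

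Every vertex on the path from $v$ to $j$ lies within distance $d_{vj}$ of $v$. Thus each edge of this path has length at most $2d_{vj}$. Writing $l(e)$ for the level and summing along the path, we get

$$g_{vj}\le4\Big(\sum_e\sqrt{g_e}\Big)^2\le8\sum_e2^{l(e)}g_e$$

by the Cauchy-Schwarz inequality. Multiplying by $\omega_j$ and summing over $j$ proves the claim. □

**Lemma 4.** *Put $D=4609$. For every $1$-bounded $w$, there is a multigraph $H$ on $V$ of maximum degree at most $D$ such that $\mathcal E_w\le96\,\mathcal E_H$.*

*Proof.* Assume $|V|\ge2$. Replace $w_e$ by $(w_e+1/|V|)/2$. The new weights are positive, $1$-bounded, and at least half the old ones. It suffices to prove the bound with constant $48$ for them.

We first orient the pairs. Let $\Gamma$ be $L_w^{-1}$, extended by a zero row and column at $o$. The leverage of $e=\{i,j\}$ is

$$\ell_e=w_ea_e^\top L_w^{-1}a_e=\frac{w_e}{d_e^2}(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}).$$

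Direct $e$ from $i$ to $j$ when $\Gamma_{ii}\ge\Gamma_{jj}$, breaking ties arbitrarily. No pair leaves $o$. For $i\ne o$, the function $j\mapsto\Gamma_{ij}$ is harmonic outside $\{i,o\}$ and vanishes at $o$. The maximum principle gives $\Gamma_{ij}\le\Gamma_{ii}$. Moreover, $(L_wL_w^{-1})_{ii}=1$ means that

$$\sum_{j\ne i}\frac{w_{ij}}{d_{ij}^2}(\Gamma_{ii}-\Gamma_{ij})=1.$$

For a pair leaving $i$, the leverage is at most twice the corresponding term of this sum. Hence the pairs leaving any vertex have total leverage at most $2$.

Put $p_e=\min\{1,256(\ell_e+w_e)\}$ and $\omega_e=w_e/p_e$. For $e$ directed from $i$ to $j$, define the block vector

$$z_e=\Big(\sqrt{\omega_e}\,L_w^{-1/2}a_e,\ \ \mathbf e_i/\sqrt{768},\ \ \sqrt{\omega_e}\,\mathbf e_j\Big).$$

The first diagonal block of $\sum_ep_ez_ez_e^\top$ is $I$, and the other two are at most $I$. Its norm is thus at most $3$. Whenever $p_e<1$, we have $\|z_e\|_2^2=1/256+1/768=1/192$. Lemma 2 therefore gives a set $F$ with error at most $4\sqrt{3/192}=1/2$. The three diagonal blocks yield:

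- $\sum_{e\in F}\omega_eg_e\ge\frac12\mathcal E_w$;
- at most $1152$ pairs of $F$ leave any vertex;
- the pairs of $F$ entering any vertex have total $\omega$-weight at most $3/2$.

For each $v$, apply Lemma 3 to the pairs of $F$ entering $v$. Let $H$ be the union of the resulting trees, with multiplicities. Its degrees are at most $1+4\cdot1152=D$, and $\mathcal E_w\le2\cdot16\cdot\frac32\,\mathcal E_H=48\,\mathcal E_H$. □

It remains to lower the degree from $D$ to three. We say that a path *serves* a request $(i,j,\delta)$ *with parameter $h$* if it joins $i$ to $j$ and has at most $h$ edges, each of length at most $h\delta$.

**Lemma 5.** *Let $H$ have maximum degree at most three. Consider weighted requests $(i,j,\delta)$, each served in $H$ with an integer parameter $h$. Suppose the requests with any given first point have total weight at most $\theta$. Then the weighted sum of $(f_i-f_j)^2/\delta^2$ is at most $h^32^{h+1}\theta\,\mathcal E_H(f)$.*

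*Proof.* By the Cauchy-Schwarz inequality, $(f_i-f_j)^2/\delta^2$ is at most $h^3$ times the sum of $g_e(f)$ along the serving path. Fewer than $2^{h+1}$ vertices can start a path of at most $h$ edges through a given edge. □

Put $K=2D+2$. A *patch* of a tree is the vertex set of a subtree with exactly $K$ vertices.

**Lemma 6.** *Let $T$ be a tree on $V$ of maximum degree at most three, and let $X_1,\dots,X_M$ be disjoint patches. There is a tree $T'$ on $V$ of maximum degree at most three such that:*

*(a) for every edge $ij$ of $T$, the request $(i,j,d_{ij})$ is served in $T'$ with parameter $3K$;*

*(b) every $X_\alpha$ contains at least $D$ leaves of $T'$.*

*Proof.* Root $T$. Partition $V$ into the given patches and singletons, and call these sets parts. The *top* of a part is its vertex nearest to the root. For a part $Y$, let $Y^+$ consist of $Y$ and all children of its vertices. The subtrees $T[Y^+]$ partition the edges of $T$, and each has at most $3K$ edges.

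We replace each $T[Y^+]$ by another tree on $Y^+$. For this purpose, give one slot to the top of $Y$, three slots to every other vertex of $Y$, and two slots to every vertex of $Y^+\setminus Y$. A vertex of $Y^+\setminus Y$ is the top of its own part. Consequently, no vertex receives more than three slots in total.

Start with the vertices of $Y^+$ as singleton components, and process the edges of $T[Y^+]$ by increasing length. The current edge joins two components. In its place, insert an edge that occupies one free slot in each component. In each component, use a vertex with exactly one free slot whenever there is one.

This is always possible. A component with $k$ vertices received at least $2k-1$ slots and has used $2k-2$.

Let $T'$ be the union of the new trees. It is connected and has $|V|-1$ edges, so it is a tree. Its degrees are at most three. When $ij$ is processed, the merged component is the vertex set of a subtree of $T$ with at most $3K$ edges, all of length at most $d_{ij}$. Its metric diameter is at most $3Kd_{ij}$, and (a) follows.

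For (b), we claim that each component always has at most two vertices with exactly one free slot. This holds initially. If it holds before a merger, our preference rule leaves at most one such vertex on each side, proving the claim.

At the end, the number of free slots in $Y^+$ is

$$1+3(|Y|-1)+2(|Y^+|-|Y|)-2(|Y^+|-1)=|Y|.$$

For $Y=X_\alpha$, every vertex has used at least one slot. Therefore at least $(K-2)/2=D$ vertices have two free slots. These are non-top vertices of $X_\alpha$ with exactly one incident edge, so they are leaves of $T'$. □

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. For every finite metric space and every $1$-bounded $w$, there is a union $H$ of three disjoint matchings such that $\mathcal E_w\le C_0\mathcal E_H$.*

*Proof.* Put $h=12K^2$ and $\Lambda=h^32^{h+1}$.

*Step 1: a tree.* Root a minimum spanning tree. For each vertex $v$, list its children $u_1,u_2,\dots$ by increasing distance from $v$. Replace $vu_l$ by $u_{l-1}u_l$ for $l\ge2$. The resulting tree $T$ has maximum degree at most three.

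Each original edge is spanned by new edges of at most twice its length. Also, the path between $i$ and $j$ in a minimum spanning tree uses no edge longer than $d_{ij}$. Hence

$$\text{every edge on the $T$-path from $i$ to $j$ has length at most }2d_{ij}. \tag{3.5}$$

If $|V|<K$, Lemma 5 gives $\mathcal E_w\le\Lambda\mathcal E_T$, and $T$ is a union of three matchings. Assume from now on that $|V|\ge K$.

*Step 2: patches.* For a patch $X$, let $t(X)$ be the length of the longest edge of $T[X]$. Choose $X_1,\dots,X_M$ successively, each minimizing $t$ among patches disjoint from the earlier ones, until no such patch remains. Put $t_\alpha=t(X_\alpha)$ and fix $c_\alpha\in X_\alpha$. Let $T'$ be the tree given by Lemma 6.

For each vertex $i$, choose a patch containing $i$ with the smallest value of $t$, and call this value $\rho_i$. Let $\varphi(i)$ be the first $\alpha$ for which $X_\alpha$ meets that patch. The patch was still available at step $\varphi(i)$, so $t_{\varphi(i)}\le\rho_i$. Thus

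$$\text{$T$ joins $i$ to $c_{\varphi(i)}$ by fewer than $2K$ edges, each of length at most }\rho_i. \tag{3.6}$$

In particular, each fibre of $\varphi$ has at most $N=3\cdot2^{2K}$ points. By (3.6) and Lemma 6(a), the request $(i,c_{\varphi(i)},\rho_i)$ is served in $T'$ with parameter $h$.

*Step 3: local pairs.* Call $\{i,j\}$ *local* if $2d_{ij}<\max\{\rho_i,\rho_j\}$ or $\varphi(i)=\varphi(j)$.

If the first condition holds, the $T$-path from $i$ to $j$ has fewer than $K$ vertices. Otherwise, by (3.5), its first $K$ vertices and its last $K$ vertices would be patches showing that $\rho_i,\rho_j\le2d_{ij}$. If the second condition holds, (3.6) shows that this path has fewer than $4K$ edges. In either case, (3.5) and Lemma 6(a) show that $(i,j,d_{ij})$ is served in $T'$ with parameter $h$. Lemma 5 gives

$$\sum_{e\text{ local}}w_eg_e\le\Lambda\mathcal E_{T'}. \tag{3.7}$$

*Step 4: the other pairs.* Define a metric on $[M]$ by

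$$\delta_{\alpha\beta}=d(c_\alpha,c_\beta)+t_\alpha+t_\beta\qquad(\alpha\ne\beta).$$

Let $\{i,j\}$ be nonlocal, with $\alpha=\varphi(i)$ and $\beta=\varphi(j)$. Since $\rho_i,\rho_j\le2d_{ij}$, (3.6) gives $\delta_{\alpha\beta}\le(8K+5)d_{ij}$. Therefore

$$g_{ij}(f)\le12\frac{(f_i-f_{c_\alpha})^2}{\rho_i^2}+12\frac{(f_j-f_{c_\beta})^2}{\rho_j^2}+3(8K+5)^2\frac{(f_{c_\alpha}-f_{c_\beta})^2}{\delta_{\alpha\beta}^2}. \tag{3.8}$$

Multiply by $w_{ij}$ and sum over the nonlocal pairs. By Step 2 and Lemma 5, the first two terms together contribute at most $12\Lambda\mathcal E_{T'}(f)$.

For the last term, let $w'_{\alpha\beta}$ be the total weight of nonlocal pairs mapped to $\{\alpha,\beta\}$. These weights are $N$-bounded. Lemma 4, applied to $([M],\delta)$, gives a multigraph $H_0$ of maximum degree at most $D$ such that

$$\sum_{\alpha<\beta}w'_{\alpha\beta}\frac{(f_{c_\alpha}-f_{c_\beta})^2}{\delta_{\alpha\beta}^2}\le96N\sum_{\alpha\beta\in H_0}\frac{(f_{c_\alpha}-f_{c_\beta})^2}{\delta_{\alpha\beta}^2}. \tag{3.9}$$

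For each edge $\alpha\beta$ of $H_0$, add to $T'$ an edge joining a leaf in $X_\alpha$ to a leaf in $X_\beta$. By Lemma 6(b), this can be done without using any leaf twice. Call the resulting graph $H$. Its maximum degree is at most three.

The edge added for $\alpha\beta$ has length at most $K\delta_{\alpha\beta}$. By Lemma 6(a), its end in $X_\alpha$ is joined to $c_\alpha$ in $T'$ by at most $3K^2$ edges of length at most $3Kt_\alpha$. The same holds for $\beta$. Hence $(c_\alpha,c_\beta,\delta_{\alpha\beta})$ is served in $H$ with parameter $h$. By Lemma 5, the right side of (3.9) is at most $96ND\Lambda\mathcal E_H(f)$. Combining (3.7)–(3.9) proves the inequality with

$$C_0=\big(13+288(8K+5)^2ND\big)\Lambda .$$

*Step 5: three matchings.* Colour the edges of $T'$ properly with three colours, working down from a root. The added edges are pairwise disjoint, and each meets only two tree edges. A colour is therefore available for each of them. □

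The last lemma is needed only for large $q$.

**Lemma 8.** *On a metric space with $n\ge2$ points, there are positive $18$-bounded weights $u$ such that $a_e^\top L_u^{-1}a_e=nu_e$ for every pair $e$.*

*Proof.* Minimize $\frac n2\sum_eu_e^2-\log\det L_u$ over $u\ge0$ with $L_u\succ0$. The minimum is attained because the function tends to infinity as $u$ becomes unbounded or $L_u$ approaches a singular matrix. Its partial derivative is $nu_e-a_e^\top L_u^{-1}a_e$, which is negative when $u_e=0$. The minimizer is therefore positive and satisfies the stated equations.

These equations say that $nu_e=\max\{g_e(f):\mathcal E_u(f)=1\}$. Whenever $\mathcal E_u(f)=1$, it follows that

$$\sum_eg_e(f)^2\le\sum_enu_eg_e(f)=n.$$

Fix $i$, list the other points by increasing distance from $i$, and let $j$ be the $k$-th point. Choose $f$ with $\mathcal E_u(f)=1$ and $g_{ij}(f)=nu_{ij}$. Each of the $k-1$ points $l$ before $j$ satisfies $d_{il}\le d_{ij}$ and $d_{lj}\le2d_{ij}$. Thus $\sqrt{g_{ij}}\le\sqrt{g_{il}}+2\sqrt{g_{lj}}$, and so $g_{ij}^2\le81(g_{il}^2+g_{lj}^2)$.

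Summing over $l$ and including the pair $ij$ itself gives $k(nu_{ij})^2\le81n$. Hence $u_{ij}\le9/\sqrt{nk}$. The sum over $k$ is at most $18$. □

We can now state the convergence results.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every $A$ with full column rank and $n\ge2$ unit columns.*

*(i) Let $p$ be a distribution on pairs under which each index is selected with probability at most $2\theta/n$. There are three pairings, depending on $A$ and $p$, such that $W_\sigma\succeq(c/\theta)W_p$.*

*(ii) There are three pairings, depending only on $A$, such that $W_\sigma\succeq cW_{\rm all}$. With these pairings and rule (U), Algorithm 1 satisfies*

$$\mathbb E\|x_k-x_*\|_{A^\top A}^2\le(1-c\mu_{\rm all})^k\|x_0-x_*\|_{A^\top A}^2 .$$

*(iii) Consider the method that draws $i$ with probability $|A_i^\top r_k|^2/\|A^\top r_k\|_2^2$ and draws its partner uniformly from all other indices. From any iterate $x_k\ne x_*$, the pairings in (ii) with rule (R) achieve at least $c/4$ times this method's expected one-step decrease of $\|x_k-x_*\|_{A^\top A}^2$.*

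*Proof.* Use the metric of Lemma 1. The weights $w_e=np_e/(2\theta)$ are $1$-bounded. Take $H$ from Lemma 7, and complete each of its three matchings to a pairing by pairing the uncovered indices arbitrarily. For $y\in\mathbb R^m$, put $f_i=P_iy$. By (3.4),

$$y^\top W_\sigma y\ge\frac2{3n}\mathcal E_H(f)\ge\frac2{3nC_0}\mathcal E_w(f)=\frac1{3C_0\theta}\,y^\top W_py.$$

This proves (i) with $c=1/(3C_0)$. For uniform $p$, we have $\theta=1$ and $w_e=1/(n-1)$. Then (ii) follows from (3.3).

For (iii), take $y=y_k$, so that $\|f_i\|_2=|A_i^\top r_k|$. Put

$$\gamma_{ij}=(\|f_i\|_2^2+\|f_j\|_2^2)\|P_{ij}y\|_2^2 .$$

After multiplication by $\|A^\top r_k\|_2^2$, the expected decrease under rule (R) is at least $\frac13\sum_{e\in H}\gamma_e$. For the comparison method it equals $\sum_ew_e\gamma_e$.

Any two vectors $u,v$ satisfy

$$\tfrac12(\|u\|_2^2+\|v\|_2^2)\|u-v\|_2^2\le\big\|\|u\|_2u-\|v\|_2v\big\|_2^2\le2(\|u\|_2^2+\|v\|_2^2)\|u-v\|_2^2 .$$

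Indeed, for fixed norms all three expressions are affine in the cosine of the angle between $u$ and $v$. At cosine $\pm1$, the inequalities follow from $s^2+t^2\le(s+t)^2\le2(s^2+t^2)$ for $s,t\ge0$.

For $\tilde f_i=\|f_i\|_2f_i$, identity (3.4) now gives $\frac12\gamma_e\le g_e(\tilde f)\le2\gamma_e$. Consequently,

$$\frac13\sum_{e\in H}\gamma_e\ge\frac16\mathcal E_H(\tilde f)\ge\frac1{6C_0}\mathcal E_w(\tilde f)\ge\frac c4\sum_ew_e\gamma_e. \qquad\square$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every $A$ as in Theorem 1 and every $3\le q\le n$, some $q$ pairings satisfy*

$$W_\sigma\succeq\Big(1-\frac C{\sqrt q}\Big)W_{\rm all}.$$

*In particular, $\mu_\sigma\ge(1-C/\sqrt q)\mu_{\rm all}$.*

*Proof.* Take $u$ from Lemma 8, and put $v_e=u_e+2/n$. Then $v$ is $20$-bounded. Since $L_v\succeq L_u$, we have $a_e^\top L_v^{-1}a_e+2\le nv_e$.

For an integer $1\le\kappa\le n-1$ and a pair $e=\{i,j\}$, define

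$$p_e=\frac\kappa{n-1},\qquad z_e=\frac1{\sqrt\kappa}\big(L_v^{-1/2}a_e,\ \mathbf e_i+\mathbf e_j\big).$$

Then $p_e\|z_e\|_2^2\le2v_e$. The diagonal blocks of $\sum_ev_ez_ez_e^\top$ have norms at most $1/\kappa$ and $40/\kappa$. Lemma 2 gives a simple graph $F$ with error at most $4\sqrt{82/\kappa}\le37/\sqrt\kappa$.

The diagonal entries of the second block show that $F$ has maximum degree at most $\kappa+37\sqrt\kappa$. With $w_e=1/(n-1)$, the first block gives

$$\kappa\mathcal E_w\le\mathcal E_F+37\sqrt\kappa\,\mathcal E_v\le\mathcal E_F+740C_0\sqrt\kappa\,\mathcal E_H,$$

where $H$ is supplied by Lemma 7 for the weights $v/20$.

By Vizing's theorem [20], a simple graph of maximum degree $\Delta$ is a union of $\Delta+1$ matchings. Decompose $F$ in this way, and add $\lceil740C_0\sqrt\kappa\rceil$ copies of the three matchings of $H$. We obtain at most $\kappa+C_1\sqrt\kappa$ matchings, where $C_1=41+2220C_0$. Their energies sum to at least $\kappa\mathcal E_w$.

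Put $C=C_1+1$ and $\kappa=\lfloor q-C_1\sqrt q\rfloor$. If $\kappa<1$, then $1-C/\sqrt q\le0$ and there is nothing to prove. Otherwise, $\kappa\le n-1$ and $\kappa+C_1\sqrt\kappa\le q$. Complete the matchings to pairings, and add arbitrary pairings until there are $q$. By (3.4),

$$W_\sigma\succeq\frac{2\kappa}{qn(n-1)}\sum_{i<j}P_{ij}=\frac\kappa qW_{\rm all}.$$

Finally, $\kappa/q\ge1-C/\sqrt q$. □

**Remark 1.** Let $d_{\max}=\max_{i,j}d_{ij}$ and $B=AA^\top$. Lemma 1 gives $\sum_{i<j}d_{ij}^2P_{ij}=nB-B^2$, a form of the volume sampling identity in [9]. Each positive eigenvalue of $B$ lies between $\lambda=\lambda_{\min}(A^\top A)\le1$ and $n-\lambda$. Thus $nB-B^2\succeq(n-1)\lambda I$ on $\operatorname{range}(A)$, and the pairings in Theorem 1(ii) satisfy

$$\mu_\sigma\ge c\mu_{\rm all}\ge\frac{2c\,\lambda_{\min}(A^\top A)}{n\,d_{\max}^2}.$$

Compared with (1.2), this gains the unbounded factor $d_{\max}^{-2}$ for nearly parallel columns, at the price of an absolute constant.

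**Remark 2.** Our proof gives an extremely small $c$ and an extremely large $C$. The construction uses all column angles and the existence statement in Lemma 2. Polynomial-time versions of that lemma for signings are now known [21], but we make no claim here about preprocessing cost or CPU time.

## 4. Examples

The examples in this section are exact calculations. The following observation makes most of them apply to adaptive and greedy rules as well as to fixed distributions.

**Lemma 9.** *Suppose that $y_0\in\operatorname{range}(A)$ is nonzero and $\|P_Sy_0\|_2^2\le\eta\|y_0\|_2^2$ for every permitted block $S$. Every distribution on these blocks has gap at most $\eta$. Moreover, every sequence of permitted steps from $y_0$ needs at least $1/(3\eta)$ steps to reach $\|y_k\|_2\le\frac12\|y_0\|_2$.*

*Proof.* The first assertion follows from the Rayleigh quotient. For the second, let $\|y_0\|_2=1$ and $t=\|y_k\|_2\le1/2$. By (3.2) and the Cauchy-Schwarz inequality,

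$$1-t\le y_0^\top(y_0-y_k)=\sum_{l<k}(P_{S_l}y_0)^\top(P_{S_l}y_l)\le\sqrt{k\eta}\,\sqrt{1-t^2}.$$

Hence $k\eta\ge(1-t)/(1+t)\ge1/3$. □

**Example 1** (Sharpness in the number of pairings). Let $n\ge3$, $0<\varepsilon\le n^{-3}$, and

$$A^\top A=\varepsilon I+(1-\varepsilon)\mathbf 1\mathbf 1^\top,$$

as in [6, 7]. For nonzero $f\perp\mathbf 1$, the vector $y=Af/\varepsilon$ satisfies $A^\top y=f$ and $\|y\|_2^2=\|f\|_2^2/\varepsilon$. For $i\neq j$,

$$\|P_{ij}y\|_2^2=\frac{(f_i-f_j)^2}{2\varepsilon}+\frac{(f_i+f_j)^2}{2(2-\varepsilon)}.$$

It follows that

$$\frac{(f_i-f_j)^2}{2\|f\|_2^2}\le\frac{\|P_{ij}y\|_2^2}{\|y\|_2^2}\le\frac{(f_i-f_j)^2}{2\|f\|_2^2}+\varepsilon. \tag{4.1}$$

These bounds also hold for $i=j$.

The average of the left side of (4.1) over all pairs is $1/(n-1)$. By permutation symmetry, $A\mathbf 1$ is an eigenvector of $W_{\rm all}$. Its eigenvalue is at least $\|P_1A\mathbf 1\|_2^2/\|A\mathbf 1\|_2^2\ge1-\varepsilon$. Therefore $\mu_{\rm all}\ge1/(n-1)$, and uniform pair sampling halves the root mean square error within $2n$ steps.

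*(a) One pairing.* Choose $f\perp\mathbf 1$ nonzero and constant on each block. Lemma 9 applies with $\eta=\varepsilon$. The loss is unbounded as $\varepsilon\to0$, which recovers the separation in [6].

*(b) Two pairings.* Their union consists of paths and cycles. List the vertices component by component, following each path and alternating between the two sides of each cycle. Paired indices are then at most two positions apart.

Let $f_i$ be the position of $i$ minus $(n+1)/2$. Then $\|f\|_2^2=(n^3-n)/12$, and Lemma 9 applies with $\eta=25/(n^3-n)$. Every distribution on these pairs therefore has gap at most

$$\frac{25}{n(n+1)}\,\mu_{\rm all}.$$

From this starting error, every selection rule needs at least $(n^3-n)/75$ steps to halve the error. Thus three cannot be replaced by two in Theorem 1(i) and (ii).

*(c) Any $q$ pairings with rule (U), where $n\ge4q^{3/2}$.* We use a short argument of Alon-Boppana type [22]. Let $Q$ be the average of the $q$ permutation matrices. By (4.1),

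$$\mu_\sigma\le\frac1n\Big(1-\frac{f^\top Qf}{\|f\|_2^2}\Big)+\varepsilon\qquad(0\ne f\perp\mathbf 1).$$

The probability vector $Q\mathbf e_1$ has at most $q$ nonzero entries, so $\|Q\mathbf e_1\|_2\ge q^{-1/2}$. Put $z=\mathbf e_1+Q\mathbf e_1/\|Q\mathbf e_1\|_2$. Since $Q$ is symmetric and entrywise nonnegative,

$$z^\top Qz\ge2q^{-1/2},\qquad\|z\|_2^2\le4,\qquad 0\le\mathbf 1^\top z\le2\sqrt q.$$

The projection $f$ of $z$ onto $\mathbf 1^\perp$ satisfies $\|f\|_2^2\le4$ and $f^\top Qf\ge2q^{-1/2}-4q/n\ge q^{-1/2}$. Using $\varepsilon\le n^{-3}$, we obtain

$$\frac{\mu_\sigma}{\mu_{\rm all}}\le\frac{n-1}{n}\Big(1-\frac1{4\sqrt q}\Big)+\frac{n-1}{n^3}\le1-\frac1{4\sqrt q}.$$

The order $q^{-1/2}$ in Theorem 2 is therefore optimal.

**Example 2** (The pairings must depend on $A$). Fewer than $n-1$ prescribed pairings miss some pair $\{i,j\}$. Take columns that are orthonormal except that $A_i^\top A_j=1-\varepsilon$. For $y_0=A_i-A_j$, Lemma 9 applies with $\eta=\varepsilon/2$. On the other hand, $\sum_eP_e\succeq I$ on $\operatorname{range}(A)$, so $\mu_{\rm all}\ge\binom n2^{-1}$. The loss is unbounded as $\varepsilon\to0$.

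**Example 3** (Larger blocks). Let $\tau\ge3$, $\nu\ge2$ and $n=1+\nu(\tau-1)$. We construct matrices for which any fewer than $\nu$ partitions into blocks of size at most $\tau$ suffer an unbounded loss against uniformly sampled blocks of size $\tau$.

Take an orthonormal basis of $\mathbb R^n$ consisting of $z_0$ and $z_{l,j}$, where $1\le l\le\nu$ and $1\le j\le\tau-1$. One column is $z_0$. For each $l$, include the columns $z_{l,1},\dots,z_{l,\tau-2}$ and

$$\xi_l=\sqrt{\frac{1-\varepsilon^2}{\tau-1}}\,(z_0+z_{l,1}+\dots+z_{l,\tau-2})+\varepsilon z_{l,\tau-1},\qquad0<\varepsilon<1.$$

Let $B_l$ consist of $z_0$ and these $\tau-1$ columns. It spans the same space as $z_0,z_{l,1},\dots,z_{l,\tau-1}$. Hence $\sum_lP_{B_l}\succeq I$, and uniform sampling of blocks of size $\tau$ has gap at least $\binom n\tau^{-1}$ for every $\varepsilon$.

All the $B_l$ contain $z_0$, so a partition contains at most one of them. Fewer than $\nu$ partitions therefore miss some $B_l$. Take $y_0=z_{l,\tau-1}$, and let $S\ne B_l$ have at most $\tau$ columns.

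If $S$ does not contain $\xi_l$, then $P_Sy_0=0$. If it does, then $S$ is none of $B_1,\dots,B_\nu$. At $\varepsilon=0$, the linear relations among the columns are generated by one relation on each of these $\nu$ blocks. A combination involving at least two of the relations uses at least $2(\tau-1)>\tau$ columns. Thus the columns of $S$ remain independent at $\varepsilon=0$, and $P_S$ is continuous there. Since $y_0$ is orthogonal to all columns at $\varepsilon=0$, we get $P_Sy_0\to0$.

There are only finitely many choices of $l$ and $S$. Lemma 9 therefore applies with $\eta\to0$, uniformly over all choices of the partitions. At least $(n-1)/(\tau-1)$ partitions are needed to keep the loss bounded.

## 5. Conclusions

For every full-column-rank least squares problem, three suitably chosen pairings give RSGS with uniform sampling a convergence gap within an absolute constant of that of all pairs. Two pairings do not suffice. With $q$ pairings and $n\ge4q^{3/2}$, the best worst-case fraction of that gap is $1-\Theta(q^{-1/2})$ as $q$ grows. For every fixed block size at least three, linearly many partitions can be necessary. The best constant for three pairings, and an inexpensive way to find them, remain open.
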